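# Probe Complexity of Bayesian Private Memory Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client keeps an array of $n$ entries on a server that sees which memory cells she probes, but not what they contain. How many probes per operation does she need if the server, knowing all her other operations, must be unable to guess the address of a random access with probability above $1/L$?

We show that, with $w$-bit cells and entries of at most one word, the answer in the cell-probe model is $\Theta(1+\log L/\log w)$, provided $L$ and the client's memory are at most $n^{1-\Omega(1)}$. For word-size entries and arbitrary encodings of the data, this answers the question of Patel, Persiano and Yeo on how much privacy a small overhead can buy. In particular, when $w=\Theta(\log n)$ and $\delta$ is polynomially small, an $(\varepsilon,\delta)$-differentially private RAM needs $\Omega(\log n/\log\log n)$ probes for every $\varepsilon\le(1-\Omega(1))\ln n$. With polynomial client memory, this is tight for all such $\varepsilon\ge\ln w$. The published cell-probe bounds are already trivial at $\varepsilon=\ln\log n$.

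The lower bound carries the proportional-sampling estimators of Xu (2019) from active learning over to data structures. It extends to data spread over several non-colluding servers.

*Keywords*: oblivious RAM, differential privacy, cell-probe complexity, proportional sampling.

## 1 Introduction

Can a client who needs only a little privacy get it cheaply? Encryption hides outsourced data but not the pattern of accesses to it. Oblivious RAM hides that pattern completely, at an unavoidable cost of $\Omega(\log n)$ probes per operation (Goldreich and Ostrovsky, 1996; Larsen and Nielsen, 2018). Patel, Persiano and Yeo (2019) therefore asked what privacy remains available at small overhead. Their lower bound assumes that entries are indivisible objects, and it fades as the client's memory grows. They pointed out that, for general encodings, known results did not exclude constant overhead with a differential privacy budget of $\Theta(\log\log n)$.

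We resolve this question for word-size entries with an idea from private active learning. Xu (2019) showed that an accurate learner must place many queries near her target, so an adversary who guesses in proportion to the observed queries succeeds unless there are many queries in total. A memory has no given notion of nearness, since the client can permute, encode and move her data in secret. We show that efficiency creates one: two reads of the same address must, with noticeable probability, share a cell that few other reads use. Proportional sampling over such cells then gives an optimal bound.

### 1.1 The Model: Bayesian Private Memory Access

We use the oblivious cell-probe model of Larsen and Nielsen (2018), as described by Jacob, Larsen and Nielsen (2019). A *client* maintains an array of $n$ entries of $b$ bits, initially zero. She receives, one at a time, at most $n^2$ operations $\mathrm{read}(a)$ or $\mathrm{write}(a,v)$, where $a\in[n]$ is the *address*. A *server* has $2^w$ *cells* of $w$ bits, initially zero. A *probe* retrieves one cell and may overwrite it.

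**Definition 1 (Scheme).** A scheme keeps $m$ bits of client memory between operations, and can read a secret random string $Y$ of unlimited length. Each of its steps is an arbitrary function of $Y$, the client memory, the current operation, and the cells retrieved during that operation. Its *trace* lists, operation by operation, which cells it probed and in what order.

**Definition 2 (Accuracy and Cost).** A scheme is *accurate* if every read in every sequence is correct with probability at least $2/3$. It has *cost* $k\ge1$ if every sequence of $T$ operations takes at most $kT$ probes in expectation.

The privacy requirement is goal-oriented, as in Tsitsiklis, Xu and Xu (2018) and Xu (2019).

**Definition 3 ($L$-Privacy).** Fix a sequence of operations, and replace the address of one of them by a uniformly random *target* $X^*\in[n]$. An adversary who knows the original sequence and the position of the change sees the trace and outputs $\widehat X$. A scheme is *$L$-private* if, for every sequence, position and adversary,
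$$\mathbb P(\widehat X=X^*)\le 1/L.$$

**Definition 4.** The *probe complexity* $N(L)$ is the infimum of the costs of accurate $L$-private schemes.

Two sequences of equal length are *neighbors* if they differ in one operation. A scheme is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P_\sigma(E)\le e^\varepsilon\,\mathbb P_{\sigma'}(E)+\delta$ for all neighbors $\sigma,\sigma'$ and all sets $E$ of traces. Comparing each possible target with the target $1$ shows that such a scheme satisfies
$$\mathbb P(\widehat X=X^*)\le\frac1n\sum_{x}\Big(e^\varepsilon\,\mathbb P(\widehat X=x\mid X^*=1)+\delta\Big)\le\frac{e^\varepsilon}{n}+\delta. \tag{1}$$

### 1.2 Notation and Convention

We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. Entropy $H$, mutual information $I$ and $\log$ are in base 2. Throughout, $n\ge4$, $w\ge2\log n$ and $1\le b\le w$. Constants in asymptotic notation may depend on the parameter $\gamma$ below.

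## 2 Main Result

**Theorem 1 (Probe Complexity of Private Memory Access).** *Fix $\gamma\in(0,1/2)$.*

1. *Upper bound: if $n$ is sufficiently large, $w\le n$ and $1\le L\le n^{1-\gamma}$, then, even for $m=0$,*
$$N(L)=O\Big(1+\frac{\log L}{\log w}\Big).$$
2. *Lower bound: for all $L\ge1$ and $m\ge 0$,*
$$N(L)\ge\frac{\log\big(L\wedge\frac{n}{m+1}\big)}{2200\,\log w}.$$

If also $m+1\le n^{1-\gamma}$, the minimum is at least $L^\gamma$. Since $N(L)\ge1$, the two bounds then give $N(L)=\Theta(1+\log L/\log w)$.

**Corollary 1 (Differentially Private RAM).** *Fix $\gamma\in(0,1/2)$, let $n$ be sufficiently large, and let $w\le n$.*

1. *If $\varepsilon\ge\ln w$, $\delta\ge n^{-1/\gamma}$ and $m\ge n^\gamma w$, some accurate $(\varepsilon,\delta)$-differentially private scheme has cost $O(\log n/\log w)$.*
2. *If $\varepsilon\le(1-\gamma)\ln n$, $\delta\le n^{-\gamma}$ and $m+1\le n^{1-\gamma}$, every such scheme has cost $\Omega(\log n/\log w)$.*

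Part 2 follows from Theorem 1 and Eq. (1) with $L=n^\gamma/2$. Part 1 is proved in Section 6.

Thus raising the budget from $\ln w$ all the way to $(1-\gamma)\ln n$ saves at most a constant factor. For $w=\Theta(\log n)$, with $\delta$ and $m$ as in part 2, Theorem 1 and Eq. (1) also show that constant cost forces
$$\varepsilon\ge\ln n-O(\log\log n).$$

**Remark 1 (Computation).** The adversary in the lower bound runs in polynomial time. The upper bound uses the freedom of the model: costs are amortized, and an occasional operation reads $O(n)$ cells and computes on them at no charge. It shows that the lower bound is optimal in this model, and is not meant as a practical design.

## 3 Motivating Applications

**Example 1: Repeated queries.** Encrypted databases often reveal when two queries concern the same key, and this can suffice to recover the queries (Oya and Kerschbaum, 2021). One might hope that a constant number of replicas and dummy accesses would make repetitions very hard to spot. Our proof shows that at constant cost, with $m\le n^{1-\gamma}$, the server can point to an earlier read of the same address with probability $w^{-O(1)}$, using only the trace.

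**Example 2: Choosing a privacy budget.** Patel, Persiano and Yeo (2019) achieve constant overhead with $\varepsilon=\Theta(\log n)$. The hidden constant matters, since Eq. (1) says nothing once $\varepsilon\ge\ln n$. Corollary 1 shows that, for word-size entries, no scheme of constant overhead can reach even $\varepsilon=0.99\ln n$.

## 4 Related Literature

For $b=w=\Theta(\log n)$, the $\Omega(\log n)$ bound for oblivious RAM is matched by Asharov et al. (2020). Komargodski and Lin (2021) treat cells that are larger than entries. The closest results to ours concern differential privacy. Let $c$ be the number of entries the client can store.

1. *Arbitrary encodings, small budget.* Persiano and Yeo (2019) prove an $\Omega(\log(n/c))$ cell-probe bound for constant $\varepsilon$ and $\delta\le1/3$. Persiano and Yeo (2023) extend it to all entry sizes. As Patel, Persiano and Yeo (2019) note, for general $\varepsilon$ it becomes $\Omega(e^{-\varepsilon}\log(n/c))$. Corollary 1 needs a smaller $\delta$ but tolerates an exponentially larger $\varepsilon$.

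2. *Indivisible entries, large budget.* Patel, Persiano and Yeo (2019) prove $\Omega(\log_c(n/e^\varepsilon))$ for $\delta=0$ in the balls-and-bins model. This is a constant when $c=n^{\Omega(1)}$. Our bound allows any encoding and has base $w$ in place of $c$.

Weiss and Wichs (2018) give a barrier to bounding the cost of reads alone. It does not apply here, because our cost includes the writes. Definition 3 is also an instance of the reconstruction robustness of Balle, Cherubin and Hayes (2022).

On the technical side, combining a localized information bound with proportional sampling is due to Xu (2019). Sampling cells to defeat a local decoder appears in Katz and Trevisan (2000) and Panigrahy, Talwar and Wieder (2010). Larsen et al. (2020) use it for oblivious data structures. In Lemma 3 we look for one set inside the union of another set and a random sample, a device from Alweiss et al. (2021).

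Our construction starts from the hierarchy of Goldreich and Ostrovsky (1996), with several tables per level as in Kushilevitz, Lu and Ostrovsky (2012). It uses filters to direct lookups, as do Williams, Sion and Carbunar (2008). Its reserve tables play the role of the random stash of Patel, Persiano and Yeo (2019).

## 5 Proof Overview

Suppose first that the client permutes the array once, in secret. A repeated read returns to the same cell, so an adversary who knows the earlier read learns the target. To avoid this, the client must move an entry after each access and later find out where it went. Our scheme keeps recent accesses in time windows of geometrically growing length. A constant number of cells can hold hints about $w^{\Omega(1)}$ windows, so the lengths can grow by that factor. Only windows longer than about $n/L$ need protection, which leaves $O(1+\log L/\log w)$ levels.

The lower bound has four steps.

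1. *Snapshot* (Section 7.1). We record a small random fraction of the cells, together with a few states of the client. This reveals little about a typical stored value or a typical past address.

2. *Localized probes* (Section 7.2). We consider reading a fresh random address at several times. If these reads rarely shared cells, enough of them could be replayed from the snapshot to reveal the stored value. Hence they share cells, and the snapshot lets us see this happen.

3. *From hypothetical to actual reads* (Section 7.3). A scheme might avoid the shared cell once the first read has really taken place. The snapshot would then reveal which address had been read, and it is too small for that.

4. *Proportional sampling* (Section 7.4). The adversary samples an earlier read in proportion to the number of rarely used cells it shares with the target read.

## 6 The Upper Bound

Let $g$ be an integer with $n^{\gamma/2}\le g\le n/2$, and let $B$ be the largest power of two not exceeding $w^{\gamma/12}$. For large $n$ we have $B\ge2$, $\log B=\Theta(\log w)$ and $B^6\le g\wedge w$. All random functions below are independent and are read from $Y$. An operation counter is kept in a fixed place on the server.

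**Tables.** Let $d$ be a large constant depending on $\gamma$. A *table of capacity $s$* has $d$ arrays of $8s$ positions. Its hash function gives every address an independent uniform position in each array. A *real lookup* probes the $d$ positions of an address. A *dummy lookup* probes one fresh uniform position in each array. The next fact is standard (Majewski et al., 1996; Chazelle et al., 2004), and Appendix A.1 has a proof.

**Lemma 1.** *Let $s\ge4$ and $d\ge5$, and fix at most $s$ addresses. Except with probability at most $s^{5-d}$, they can be ordered so that each has a position belonging to no earlier address.*

Given such an order, we can use a table in two ways. A *dictionary* stores a record of $O(1)$ cells for each address, in the position given by the lemma. A *column* stores $\log B$ bits in every position, so that the XOR over the positions of each address equals a prescribed label. To build it, process the addresses in order, adjusting only the position given by the lemma.

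**Windows.** Divide time into *eras* of $n$ operations. Let $g_\ell=gB^\ell$, and let $D$ be least with $g_D\ge n$. For $0\le\ell\le D$, cut each era into consecutive *level-$\ell$ windows* of $g_\ell$ operations, the last possibly shorter. A window of level $\ell<D$ is *open* if it has ended and lies in the current window of level $\ell+1$.

Each level has fewer than $B$ open windows, and those of lower levels are more recent. Together with the current level-0 window, they partition the era so far. A window $W$ has one *record* for each address accessed in it, containing the address, its value at the end of $W$, and the name of $W$. Each record is independently *marked* with probability $1/B$.

**Storage.** The server holds the following.

- A *log* of the address and resulting value of each operation of the era.
- A *front table* with the addresses accessed in the current level-0 window and their values. This is an ordinary chained hash table with $g$ buckets, cleared and given a fresh random hash function for each window.
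- A *base dictionary* of capacity $n$ with the values at the start of the era. It is empty in the first era, and a missing address has value zero.
- For each open level-$\ell$ window, a *main dictionary* of capacity $g_\ell$ with its records.
- For each level $\ell$, a *reserve dictionary* of capacity $2g_\ell$ with the newest marked record of each address among that level's open windows. It is rebuilt with a fresh hash function for each new level-$\ell$ window.
- For each level, a *filter*, built as follows.

Every level-$\ell$ window $W'$ has a further hash function $h_{W'}$, for tables of capacity $g_\ell$. For each earlier level-$\ell$ window $W$ in the same level-$(\ell+1)$ window, there is a random function $\varphi_{W,W'}:[n]\to\{0,1\}^{\log B}$. The column $(W,W')$ uses $h_{W'}$ and gives label $\varphi_{W,W'}(a)$ to each address $a$ accessed in $W$.

When $W$ ends, the client reads its part of the log and writes the columns $(W,W')$ for all future $W'$. Just before $W'$ begins, she interleaves the columns $(W,W')$ over all $W$, so that the strings at one position share a cell. This is the filter. Since $B\log B\le w$, both steps take $O(g_\ell)$ probes. One lookup of $a$ in the filter evaluates all its columns. We say that $W$ *matches* if its column returns $\varphi_{W,W'}(a)$.

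**Access.** An operation on address $a$ proceeds as follows.

1. Search the front table.
2. For each level $\ell=0,\dots,D-1$ that has an open window, make one lookup in the filter and one in the reserve. They are real if $a$ has not yet been found, and dummy otherwise. Then consider the open windows $W$ of this level from newest to oldest.
   - If $a$ has not been found and the reserve returned a record of $W$, take that record. Now $a$ is found.
   - If $a$ has been found, *visit* $W$ with probability $1/B$, making a dummy lookup in its main dictionary.
   - Otherwise, visit $W$ exactly when it matches, making a real lookup in its main dictionary.
3. Make one lookup in the base dictionary, real exactly when $a$ has not been found.
4. Return or update the value, enter it in the log and the front table, and perform any scheduled builds.

**Accuracy and cost.** A build *fails* if the conclusion of Lemma 1 fails or a reserve exceeds its capacity. After a failure the client answers arbitrarily, at constant cost. A reserve overflows with probability at most $e^{-g/3}$, by the Chernoff bound. At most $n^4$ tables are ever built, each has capacity at least $n^{\gamma/2}$, and the addresses in each are independent of its hash function. For large enough $d$, the probability of any failure is therefore at most $\eta=n^{-2-1/\gamma}$.

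Define the *ideal execution* by ignoring failures. In it, real dictionary lookups always receive the right answer, and a column that could not be built returns the prescribed labels on its addresses and zero elsewhere. The real and ideal executions agree except with probability $\eta$.

The ideal execution is always correct. If the last access to $a$ lies in an open window $W$, then no newer window has a record for $a$. The record of $W$ is taken from the reserve if it is marked. Otherwise $W$ matches and its main dictionary supplies the record. The remaining cases are handled by the front table and the base dictionary.

A window whose operations did not access $a$ matches with probability $1/B$, so each level has at most two visits in expectation. The builds at the end of a level-$\ell$ window scan $O(g_\ell)$ predetermined cells, and those at the end of an era scan $O(n)$. The scheme occupies $O(n)$ cells, and its cost is
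$$O(1+D)=O\Big(1+\frac{\log(n/g)}{\log w}\Big). \tag{2}$$

**Privacy.** The following is proved in Appendix A.2.

**Proposition 1.** *Let $\sigma,\sigma'$ be neighbors. Suppose either that the front table is kept in client memory, or that in both sequences the address of the changed operation is used by no other operation in its level-0 window. Then the ideal traces satisfy $\mathbb P_\sigma(E)\le B^6\,\mathbb P_{\sigma'}(E)$ for every $E$.*

For Theorem 1, take $g=\lfloor n/(3L)\rfloor$. Fewer than $g$ targets coincide with another address in the target's level-0 window. Comparing each remaining target with a fixed one of them, as in Eq. (1), gives
$$\mathbb P(\widehat X=X^*)\le\frac gn+\frac{B^6}{n}+\eta\le\frac{3g}{n}\le\frac1L.$$
Since $n/g\le6L$, Eq. (2) proves the upper bound.

For Corollary 1, take $g=\lceil n^{\gamma/2}\rceil$ and keep the front table in $O(gw)\le m$ bits of client memory. The real traces satisfy
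$$\mathbb P_\sigma(E)\le B^6\,\mathbb P_{\sigma'}(E)+(1+B^6)\eta.$$
Here $B^6\le w\le e^\varepsilon$ and $(1+B^6)\eta\le\delta$, which proves part 1.

## 7 The Lower Bound

Fix an accurate scheme of cost $k\ge1$. Let $p$ be the largest power of $1/2$ not exceeding $2^{-23}/(kw)$, and set
$$K=\lceil40k\rceil,\qquad r=p^{-K}/16,\qquad\theta=r/p.$$
Note that $r$ is an integer.

**Proposition 2.** *If $n/(m+1)\ge p^{-(K+1)}$, then for some sequence whose last operation is $\mathrm{read}(X^*)$, an adversary guesses $X^*$ with probability at least $p^{2K+2}$.*

We assume this hypothesis through Section 7.4. It implies $r(m+2)\le2^{-19}n$.

### 7.1 Trials and the Snapshot

The *background run* first writes an independent uniform bit $V_a$ to each address $a\in[n]$. It then reads $n$ independent uniform addresses $A_1,\dots,A_n$. It makes at most $2kn$ probes in expectation.

The *trial* $(u,a)$ is the execution of $\mathrm{read}(a)$ from the state just before the $u$th background read. Trials are hypothetical and do not affect the background run. Let $P(u,a)$ be the set of cells the trial probes, ordered by first probe. Write $P_s=P(s,A_s)$.

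A cell is *common at time $u$* if it lies in more than $\theta$ of $P_1,\dots,P_{u-1}$. Let $C_u$ be the set of these cells, and define
$$Q(u,a)=P(u,a)\setminus C_u,\qquad F(u,a)=\text{the first }K\text{ cells of }Q(u,a).$$
If $Q(u,a)$ has fewer than $K$ cells, $F(u,a)$ contains them all.

Independently of the run, draw uniform times $T_1,\dots,T_r\in[n]$ and a set $\mathcal M$ containing each cell with probability $p$, all independently. Let $\Psi=(Y,\mathcal M,T_1,\dots,T_r)$. The *snapshot* $Z$ consists of:

- the list of background probes to cells of $\mathcal M$, each with its operation number, its cell and the content it leaves there;
- for each $j\in[r]$, the client memory and the cells of $C_{T_j}$ with their contents, just before read $T_j$.

From $(\Psi,Z)$ we can *replay* any trial $(T_j,a)$ until it terminates or first requests a cell outside $\mathcal M\cup C_{T_j}$. In the latter case we also learn which cell it requests.

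**Lemma 2.** $H(Z\mid\Psi)\le2^{-18}n$.

*Proof.* Encode each list with a flag bit before every item and one at the end. An item of the first list takes at most $4w$ bits, and there are at most $2pkn$ such items in expectation. A common cell takes at most $3w$ bits, and $\mathbb E|C_{T_j}|\le2kn/\theta$. The encoding is prefix-free, so
$$H(Z\mid\Psi)\le1+8pkwn+r\Big(m+1+\frac{6kwn}{\theta}\Big)\le14pkwn+r(m+2)\le2^{-18}n.\qquad\square$$

By Pinsker's inequality, a relative entropy of at most $2^{-18}$ implies a total variation distance of at most $\tau=1/640$.

### 7.2 Localized Probes

Let $\Lambda(s,a)$ be the event that there exist $j\in[r]$ and a cell $c$ such that
$$T_j>s,\qquad c\in P(s,a)\cap F(T_j,a),\qquad\text{all cells of }Q(T_j,a)\text{ before }c\text{ lie in }\mathcal M.$$
Thus two trials of the same address share an uncommon cell, and the replay of the later one reaches it. Let $S$ and $X$ be uniform in $[n]$, independent of each other and of everything above.

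**Lemma 3 (Localized Probes).** $\lambda:=\mathbb P(\Lambda(S,X))\ge1/5$.

*Proof.* Write $Q_j=Q(T_j,X)$ and $\mu=rp^K=1/16$. Draw $\xi=(\xi_1,\dots,\xi_r)$ uniformly from $[0,1]^r$, independently of everything else. Call an index $j$

- *short* if $|Q_j|\le K$;
- *correct* if trial $(T_j,X)$ outputs $V_X$;
- *accepted* if it is short, $Q_j\subseteq\mathcal M$ and $\xi_j\le p^{K-|Q_j|}$.

Let $\mathcal F$ be generated by $Y$, the background run, $X$ and $T_1,\dots,T_r$. It determines all trials and is independent of $(\mathcal M,\xi)$. Given $\mathcal F$, a short index is accepted with probability exactly $p^K$, and two indices with disjoint sets $Q_j$ are accepted independently.

For $v\in\{0,1\}$, let $E_v$ be the event that the trial of some accepted index outputs $v$. By replay, $E_v$ is determined by $(\Psi,Z,X,\xi)$. The bits $V_a$ are independent of each other and of $\Psi$, so
$$I(V_X;\Psi,Z,X,\xi)=\frac1n\sum_aI(V_a;Z\mid\Psi)\le\frac{H(Z\mid\Psi)}n\le2^{-18}.$$
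The quantity $\mathbb 1(E_v)-\mathbb 1(E_{1-v})$ lies in $[-1,1]$ and has mean zero when $v$ is an independent uniform bit. Hence
$$\mathbb P(E_{V_X})-\mathbb P(E_{1-V_X})\le2\tau. \tag{3}$$
Each index is incorrect with probability at most $1/3$, so a union bound gives
$$\mathbb P(E_{1-V_X})\le\mu/3. \tag{4}$$

We next bound $\mathbb P(E_{V_X})$ from below. Call $i$ *blocked* if some short $j\ne i$ satisfies
$$T_j\ge T_i,\qquad Q_j\cap Q_i\ne\emptyset,\qquad Q_j\subseteq\mathcal M\cup Q_i.$$
Let $J$ count the indices that are accepted, correct and not blocked. Two such indices have disjoint sets, since otherwise the one with the later time (either one, in a tie) would block the other. Therefore $\mathbb E\binom J2\le\binom r2p^{2K}\le\mu^2/2$. Since $\mathbb 1(J\ge1)\ge J-\binom J2$,
$$\mathbb P(E_{V_X})\ge\mathbb P(J\ge1)\ge\mathbb EJ-\mu^2/2. \tag{5}$$

Given $\mathcal F$, whether $i$ is blocked depends only on $\mathcal M\setminus Q_i$, while its acceptance depends only on $\mathcal M\cap Q_i$ and $\xi_i$. The two events are thus conditionally independent, and
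$$\mathbb EJ=p^K\sum_{i=1}^r\mathbb P(i\text{ is short, correct and not blocked}). \tag{6}$$

The address $A_u$ is uniform and independent of the state before read $u$, so $\mathbb E|P(u,X)|=\mathbb E|P_u|$. Averaging over $u$ gives $\mathbb E|Q_i|\le2k$. By Markov's inequality, $i$ fails to be short with probability at most $1/20$.

The probability that $T_j=T_i$ for some $j\ne i$ is at most $r/n\le2^{-20}$. Suppose there is no such tie and $j$ blocks $i$. Let $c$ be the first cell of $Q_j$ that belongs to $Q_i$. Since $j$ is short, $c\in F(T_j,X)$, and all earlier cells of $Q_j$ lie in $\mathcal M$. So $\Lambda(T_i,X)$ holds with a witness $j\ne i$. Replacing $T_i$ by $S$ does not change the probability of this last event, which is therefore at most $\lambda$.

Eq. (6) now gives $\mathbb EJ\ge\mu(2/3-1/20-2^{-20}-\lambda)$. Combining this with Eqs. (3)–(5) and dividing by $\mu$,
$$\lambda\ge\frac13-\frac1{20}-2^{-20}-\frac\mu2-\frac{2\tau}\mu=\frac13-\frac1{20}-2^{-20}-\frac1{32}-\frac1{20}\ge\frac15.\qquad\square$$

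### 7.3 From Hypothetical to Actual Reads

In Lemma 3, neither trial takes place. We now let the earlier one be a background read, to which the scheme may react in any way.

**Lemma 4.** *Let $U$ be uniform in $[n]$ and independent of everything above. Then*
$$\mathbb P\big(S<U,\ P_S\cap F(U,A_S)\ne\emptyset\big)\ge\frac1{8r}.$$

*Proof.* Let $\Gamma_s=(\Psi,V_1,\dots,V_n,A_1,\dots,A_{s-1})$. It determines $P(s,a)$ for every $a$. By replay, $\Lambda(s,a)$ is therefore determined by $(s,\Gamma_s,Z,a)$.

The address $A_s$ is uniform and independent of $\Gamma_s$. So the relative entropy of the law of $(S,\Gamma_S,Z,A_S)$ with respect to that of $(S,\Gamma_S,Z,X)$ is
$$\frac1n\sum_{s=1}^nI(A_s;Z\mid\Gamma_s)=\frac1nI(A_1,\dots,A_n;Z\mid\Gamma_1)\le\frac{H(Z\mid\Psi)}n\le2^{-18}.$$
With Lemma 3, this gives $\mathbb P(\Lambda(S,A_S))\ge1/5-\tau\ge1/8$.

On $\Lambda(S,A_S)$, some $j$ has $S<T_j$ and $P_S\cap F(T_j,A_S)\ne\emptyset$. Each $T_j$ is independent of $S$ and of the run, so each of these $r$ events has the probability in the statement. A union bound finishes the proof. $\square$

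### 7.4 Proportional-Sampling Estimator

Consider the sequence consisting of the $n$ writes, the reads of $A_1,\dots,A_{U-1}$, and finally $\mathrm{read}(X^*)$. The trace reveals $P_1,\dots,P_{U-1}$ and $P(U,X^*)$, and hence $F(U,X^*)$.

**Definition 5.** The *proportional-sampling estimator* chooses $s<U$ with probability proportional to $|P_s\cap F(U,X^*)|$ and outputs $\widehat X=A_s$. If all weights vanish, it guesses arbitrarily.

The set $F(U,X^*)$ has at most $K$ cells, each lying in at most $\theta$ of the sets $P_s$ with $s<U$. The weights therefore sum to at most $K\theta$. Since $X^*$ is uniform and independent of $U$ and the run,
$$
\begin{aligned}
\mathbb P(\widehat X=X^*)&\ge\frac1{K\theta}\sum_{s=1}^n\mathbb P\big(X^*=A_s,\ s<U,\ P_s\cap F(U,A_s)\ne\emptyset\big)\\
&=\frac1{K\theta}\,\mathbb P\big(S<U,\ P_S\cap F(U,A_S)\ne\emptyset\big)\\
&\ge\frac1{8rK\theta}=\frac{32\,p^{2K+1}}K\ge p^{2K+2}.
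\end{aligned} \tag{7}
$$
The last line uses Lemma 4 and $K\le41k\le1/p$. Some fixed choice of $U$, the values and the background addresses attains at least this average. This proves Proposition 2.

### 7.5 Completing the Proof of the Lower Bound

Suppose the scheme is $L$-private. By Proposition 2, either $n/(m+1)<p^{-(K+1)}$ or $L\le p^{-(2K+2)}$. Since $1/p\le2^{24}kw$ and $2K+2\le84k$,
$$L\wedge\frac n{m+1}\le(2^{24}kw)^{84k}. \tag{8}$$
If $k\le w$, the logarithm of the right side is at most $84k(24+2\log w)\le2200\,k\log w$. If $k>w$, then $k>\log n$ and the claimed bound is immediate. This completes the proof of Theorem 1.

## 8 Generalizations

The lower bound uses only the privacy of one final read. It therefore holds even for schemes that disclose all their writes.

It also holds for a weaker observer. Suppose the cells are partitioned among $q$ non-colluding servers, each seeing, operation by operation, only the probes to its own cells. Larsen, Simkin and Yeo (2020) study oblivious RAM in this setting.

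**Theorem 2 (Several Servers).** *An accurate scheme that is $L$-private against each of $q$ servers has cost at least $\log\big(\frac Lq\wedge\frac n{m+1}\big)/(2200\log w)$.*

*Proof.* Assume the hypothesis of Proposition 2. Each server can tell which of its own cells are common. Let it apply Definition 5 to the first $K$ of its uncommon cells probed by the final read. These $q$ sets together cover $F(U,X^*)$, and each server's weights sum to at most $K\theta$. The calculation in Eq. (7) then shows that the $q$ success probabilities sum to at least $p^{2K+2}$, so $L/q\le p^{-(2K+2)}$. Whether or not the hypothesis holds, we obtain Eq. (8) with $L/q$ in place of $L$, and conclude as before. $\square$

## 9 Concluding Remarks

For word-size entries, each additional probe per operation improves the achievable privacy level by a factor polynomial in $w$. This is far cheaper than in Bayesian private learning, where the cost is linear in $L$, because a storage client can move her data. In both problems, proportional sampling is enough to prove the optimal bound.

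Corollary 1 does not give matching bounds for $\varepsilon<\ln w$ or for constant $\delta$. We also do not know whether the upper bound can be attained for $w=\Theta(\log n)$ when the client's working memory is limited during an operation as well as between operations.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose every nonempty subset of the addresses has a position used by exactly one of its members. Repeatedly removing such a member, and then reversing the order, gives the required ordering.

Otherwise, some $i\ge2$ addresses occupy at most $i/2$ positions in every array. For this to happen in one array, at least $i/2$ of them must land on a position taken by an earlier one. That has probability at most $2^i(i/8s)^{i/2}=(i/2s)^{i/2}$. Also $\binom si\le(es/i)^i\le(2s/i)^{2i}$. The failure probability is therefore at most
$$\sum_{i=2}^s\Big(\frac i{2s}\Big)^{i(d/2-2)}.$$
The function $(i/2s)^i$ is log-convex in $i$, so on $[2,s]$ it is at most $\max\{s^{-2},2^{-s}\}=s^{-2}$. The sum is at most $s\cdot s^{4-d}$. $\square$

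### A.2 Proof of Proposition 1

Fix a sequence and consider its ideal execution. A real lookup of $a$ in a dictionary or filter occurs only if $a$ has not been accessed since that structure was built. Thus no structure receives two real lookups of the same address.

For an operation $t$ with address $a$, let $W_t$ be the open window containing the previous access to $a$, if there is one. Whether $t$ visits an open window $W$ is decided in one of three ways. Which way applies depends only on the sequence.

1. If $a$ was accessed after $W$ and before $t$, a fresh coin decides. The probability of a visit is $1/B$.
2. If $W=W_t$, there is a visit when the record of $a$ in $W$ is unmarked, and otherwise a fresh coin decides. The probability is $1-1/B+1/B^2$.
3. Otherwise $a$ was not accessed in $W$. There is a visit exactly when $\varphi_{W,W'}(a)$ equals the value returned by the column, where $W'$ is the current window of the same level.

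Condition on all hash functions and on all labels used to build columns. In case 3, $\varphi_{W,W'}(a)$ is still uniform, so the probability is $1/B$. Distinct pairs $(t,W)$ use distinct coins, marks and values of $\varphi$. The visits are therefore mutually independent. Moreover, the joint law of the marks and visits does not depend on the conditioning, so they are independent of the hash functions.

Given the marks and visits, it is determined which lookups are made and which are real. The real ones evaluate each hash function at distinct addresses, so all lookups probe independent uniform positions. The log, the counter and the builds use predetermined cells. Apart from the front table, the trace can thus be sampled from the visits alone, by a rule that does not depend on the sequence.

The front table has its own randomness, and the law of its trace depends only on which operations in each level-0 window have equal addresses. Under either hypothesis of the proposition, it contributes equally under $\sigma$ and $\sigma'$.

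It remains to compare the visits. The law of the visits of operation $t$ depends only on $t$ and $W_t$. By the three cases above, its density with respect to independent Bernoulli$(1/B)$ variables lies in $[1/B,B]$. Changing the address of one operation from $x$ to $x'$ can change $W_t$ for at most three operations: the changed one, the next with address $x$, and the next with address $x'$. Each contributes a likelihood ratio of at most $B^2$, for a total of at most $B^6$. $\square$
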